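# Hardness of the Linear Complementarity Problem under Random Sign Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd proved that the lexicographic Lemke algorithm stops after at most a quadratic expected number of steps on a nondegenerate linear complementarity problem whose distribution is invariant under the sign changes $(q,M)\mapsto(Sq,SMS)$. It may stop without revealing whether there is a solution. We ask whether any algorithm can settle that question efficiently in this model.

If degenerate data are allowed, deciding solvability is NP-hard under randomized reductions, even when, for each $(q,M)$, the answer need only be right for 51% of the sign matrices $S$. For nondegenerate data, a reduction of the same kind would collapse the polynomial hierarchy. Nevertheless, assuming the hardness of learning parity with noise or of learning with errors, we exhibit an efficiently samplable distribution that satisfies all of Todd's conditions and on which no always-correct algorithm has polynomial expected running time.

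**Key words:** linear complementarity problem, sign-invariant model, average-case complexity, Lemke's algorithm, learning with errors.

## 1. Introduction

The linear complementarity problem with data $q\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$ asks for vectors $w,z$ such that

$$w=Mz+q, \tag{1}$$

$$w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{2}$$

A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. Suppose the data are random and nondegenerate, and that $(q,M)$ and $(Sq,SMS)$ have the same distribution for every sign matrix $S$. Todd [23] showed that the lexicographic Lemke algorithm then takes at most $n(n+1)/4$ steps on average.

His theorem restricts $M$ to no special matrix class, although deciding the solvability of (1)–(2) is NP-complete [11]. The explanation is that the algorithm can end on a secondary ray. For a problem coming from linear programming, such a ray proves infeasibility or unboundedness. In general it proves nothing. We ask whether this is a defect of one algorithm, or whether the problem itself stays hard in Todd's model.

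We consider two settings. In the first the data may be degenerate. We transform an instance of exact cover, in randomized polynomial time, into data $(q,M)$ such that for uniformly random $S$, with probability exponentially close to one, $(Sq,SMS)$ is solvable precisely when a cover exists.

In the second setting we impose Todd's nondegeneracy conditions. No such reduction then exists unless the polynomial hierarchy collapses. Under a standard cryptographic hypothesis, however, we construct a distribution in Todd's model whose instances are almost never solvable, but cannot be efficiently distinguished from instances that almost always are. Lemke's algorithm ends quickly on this distribution, yet no always-correct algorithm decides solvability in expected polynomial time.

Earlier work on these models has concentrated on counting pivots. Adler and Megiddo [2], Adler, Karp and Shamir [1], and Todd [23] obtained quadratic bounds for linear programming. Saigal [22] and Megiddo [19] counted the complementary cones met by a line or ray for general matrices. The recent algorithms of E.-Nagy and Végh [13] and of Ma, Végh and Vladu [17] concern sufficient matrices. Bennett, Reichman and Shinkar [6] showed that several NP-hard problems stay hard when parts of an instance are randomly deleted. We know of no earlier hardness result for the complementarity problem under uniformly random sign changes.

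The usual reductions fail because they express a binary choice by a complementary pair with $w_j+z_j=1$. A single reversed sign then makes the whole problem infeasible. Our first construction replaces all these equations by one condition on a Euclidean norm. We compute the norm, up to a single random factor, by repeatedly folding space along random hyperplanes, and it does not matter which way each fold goes. Prescribed folds have been used to approximate norms by neural networks [18], and the alignment of different inputs in deep random networks is a familiar phenomenon [20]. We need a version that is uniform over all inputs.

In our second construction the labels of a noisy learning problem serve as the signs. Random labels give a sign-invariant distribution, while labels generated from a secret create a solution near that secret. Writing parity or rounding as a sum of simple functions of a linear form is a standard device in hardness proofs for learning [10, 14]; see also [12]. Proving that certification is hard by planting an undetectable solution is also an established method [5].

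Section 2 gives two modeling tools. Section 3 treats arbitrary data and section 4 nondegenerate data. Section 5 explains why the two sections need different hypotheses.

## 2. Signed systems

All data are rational, and running times count bit operations. We write $\mathbf 1$ for a vector of ones, $e_j$ for a unit coordinate vector, and $\|\cdot\|$ for the Euclidean norm.

Let $S$ have diagonal entries $s_j$. Replacing $(w,z)$ by $(Sw,Sz)$ shows that $(Sq,SMS)$ is solvable iff (1) has a solution with

$$w_jz_j=0,\quad s_jw_j\ge0,\quad s_jz_j\ge0 \tag{3}$$

for every $j$. We call this an *$S$-solution* of $(q,M)$. Condition (3) is equivalent to

$$w_j+z_j=s_j|w_j-z_j|. \tag{4}$$

Let $\pi(q,M)$ be the fraction of sign matrices for which an $S$-solution exists.

A *signed system* $\Sigma$ consists of unrestricted real variables, affine equations, and pairs $(w_j,z_j)$ of affine functions of the variables. Each pair receives an independent fair sign $s_j$ and must satisfy (3). We write $\pi(\Sigma)$ for the probability that the system is solvable. By (4), one pair can impose $f=s_j|g|$ for any affine functions $f,g$.

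**Lemma 1.** Given $\Sigma$ and a positive integer $r$, one can construct $(q,M)$ with $|\pi(q,M)-\pi(\Sigma)|\le2^{-r}$, in time polynomial in $r$ and the size of $\Sigma$.

**Proof.** Denote the variables of the complementarity problem by $\hat w,\hat z$. We create three kinds of indices.

- For each pair $(w_j,z_j)$, create one index with row $\hat w_j=w_j$, and add $\hat z_j-z_j=0$ to the list of equations.
- For each equation $f=0$ on this list, create a block of $t$ indices with rows $\hat w_i=f$ and zero columns.
- For each variable of $\Sigma$, create a block of $t$ indices with rows $\hat w_i=0$, and replace the variable everywhere by the sum of their $\hat z_i$.

Suppose both signs occur in every block. Each equation block then forces $f\ge0$ and $f\le0$, and the sum over each variable block can take any real value. Hence the two problems are equivalent. If there are $b$ blocks, the supposition fails with probability at most $b2^{1-t}$. Choose $t$ to make this at most $2^{-r}$. ∎

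The next lemma amplifies a small difference in probabilities. Its last step is the Vandermonde span program for a threshold function [15].

**Lemma 2.** Given signed systems $\Sigma_1,\dots,\Sigma_k$ and an integer $1\le h\le k$, one can construct in polynomial time a signed system $\Sigma$ such that $\pi(\Sigma)$ is the probability that at least $h$ of $k$ independent events, of probabilities $\pi(\Sigma_1),\dots,\pi(\Sigma_k)$, occur.

**Proof.** Give the systems disjoint variables. Multiply every constant term in $\Sigma_i$ by a new variable $t_i$. Add a variable $\xi_i$ and a pair imposing $t_i=\sigma_i|\xi_i|$, where $\sigma_i$ is the sign of that pair.

The value $\xi_i=0$ is always possible, with all variables of the $i$th system zero. Dividing by $t_i$ shows that any given nonzero value of $\xi_i$ is possible iff $\Sigma_i$ is solvable after all its signs are multiplied by $\sigma_i$. Call $i$ *available* in this case. These events are independent and have probabilities $\pi(\Sigma_i)$.

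Now add the equations

$$\sum_i i^{\,l}\xi_i=0\quad(0\le l\le h-2),\qquad \sum_i i^{\,h-1}\xi_i=1.$$

If $h$ indices are available, these equations have a solution supported on them, since the Vandermonde matrix is nonsingular. If fewer are available, the first $h-1$ equations force $\xi=0$ and the last one fails. ∎

## 3. The analysis for arbitrary data

An instance of *exact cover* is a 0–1 matrix $A$ without zero columns. A cover is a 0–1 vector $x$ with $Ax=\mathbf 1$. Deciding whether one exists is NP-complete [16].

**Theorem 1.** There is a randomized algorithm that, given $A$ and a positive integer $r$, produces possibly degenerate data $(q,M)$ in time polynomial in $r$ and the size of $A$, with the following property. Over the choices of the algorithm and an independent uniform sign matrix $S$, the problem $(Sq,SMS)$ is solvable with probability at least $1-2^{-r}$ if $A$ has a cover, and at most $2^{-r}$ otherwise.

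Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides the solvability of $(Sq,SMS)$ with success probability at least $0.51$, over $S$ and its own choices, for every $(q,M)$.

For nonzero $a\in\mathbb R^d$, define the *fold*

$$\Phi_a(x)=x+\frac{|a^Tx|-a^Tx}{\|a\|^2}\,a.$$

It fixes the half-space $a^Tx\ge0$ and reflects the opposite half-space onto it. Thus it is positively homogeneous and preserves norms. It also preserves the distance between $x$ and $y$ unless $a^Tx$ and $a^Ty$ have opposite signs, in which case

$$\|\Phi_a(x)-\Phi_a(y)\|^2=\|x-y\|^2-\frac{4|a^Tx|\,|a^Ty|}{\|a\|^2}. \tag{5}$$

Replacing $|a^Tx|$ by $s|a^Tx|$ in the definition gives $\Phi_{sa}$. Hence a signed system can compute $\Phi_{sa}$ using one pair, whose sign is $s$.

**Lemma 3.** Let $d\ge2$, $0<\epsilon\le1$, $L=\lceil5120d/\epsilon^3\rceil$ and $T=\lceil20L/\epsilon\rceil$. Let $a_1,\dots,a_T$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $\Phi=\Phi_{a_T}\circ\dots\circ\Phi_{a_1}$ and $v=\Phi(e_1)$. With probability at least $1-\epsilon$,

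$$\big\|\Phi(u)-\|u\|v\big\|\le2\epsilon\|u\|\quad\text{for all }u\in\mathbb R^d.$$

**Proof.** Let $x,y$ be unit vectors at distance more than $\epsilon$, and let $a$ be standard Gaussian. Their angle exceeds $\epsilon$, so $a^Tx$ and $a^Ty$ have opposite signs with probability at least $\epsilon/4$. Each of the events

$$|a^Tx|<\epsilon/16,\qquad |a^Ty|<\epsilon/16,\qquad \|a\|^2>20d/\epsilon$$

has probability at most $\epsilon/20$. By (5), with probability at least $\epsilon/10$ the fold decreases the squared distance by at least $\epsilon^3/(1280d)$.

Follow two fixed unit vectors through the $T$ folds. Call a step successful if this decrease occurs or if their distance is already at most $\epsilon$. The squared distance starts at no more than 4, so after $L$ successes the distance is at most $\epsilon$. The number of successes stochastically dominates a binomial variable of mean at least $2L$. By Chernoff's bound it is below $L$ with probability at most $\exp(-L/4)$.

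Apply this to $e_1$ and each point of an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points. The total failure probability is at most $(3/\epsilon)^d\exp(-L/4)\le\epsilon$. Outside this event every unit vector is mapped to within $2\epsilon$ of $v$, because $\Phi$ is nonexpansive. Homogeneity finishes the proof. ∎

**Lemma 4.** Given $d\ge2$ and $0<\delta<1$, one can generate, in time polynomial in $d$ and $1/\delta$, random rational vectors $c$ and $a_1,\dots,a_T\ne0$ with the following property. For independent fair signs $s_t$, the function

$$g(u)=c^T(\Phi_{s_Ta_T}\circ\dots\circ\Phi_{s_1a_1})(u)$$

can be coupled with a standard normal variable $\sigma$ so that, with probability at least $1-\delta$,

$$\big|g(u)-\sigma\|u\|\big|\le\delta\|u\|\quad\text{for all }u. \tag{6}$$

**Proof.** First take $c$ and the $a_t$ to be independent standard Gaussian vectors. Apply lemma 3, with $\epsilon=\delta^2/(16d)$, to the Gaussian vectors $s_ta_t$. Since $v$ is a unit vector independent of $c$, the variable $\sigma=c^Tv$ is standard normal. Also $\|c\|\le\sqrt{d/\epsilon}$ with probability at least $1-\epsilon$. Thus (6) holds with $\delta/2$ in place of $\delta$, except with probability at most $2\epsilon\le\delta/2$.

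It remains to round. A fold depends only on the direction of $a$, and for unit vectors $a,a'$ we have

$$\|\Phi_a(x)-\Phi_{a'}(x)\|\le4\|a-a'\|\,\|x\|.$$

Folds are nonexpansive and preserve norms, so these errors add. Changing $c$ and all the directions by at most $\eta$ therefore changes $g(u)$ by at most $(4T\|c\|+1)\eta\|u\|$. An inverse polynomial $\eta$ makes this at most $\delta\|u\|/2$. Rational approximations of that accuracy can be generated from fair bits in polynomial time, with failure probability at most $\delta/2$. ∎

**Proof of Theorem 1.** Let $A$ have $\nu$ columns. Repeat each column $t$ times to obtain a matrix $\bar A$ with $m=\nu t$ columns. Put $d=m+2$ and $\delta=d^{-3}/100$. We choose $t=O(\log(\nu+1))$ so that $\nu2^{-t}\le\delta$.

Take $g$ from lemma 4. Form a signed system with $m$ pairs of variables $(w_j,z_j)$, a further variable $\zeta$, the variables and pairs that compute $g$, and the equations

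$$\bar Az=\mathbf 1,\qquad g(u)=1,\qquad\text{where } u=(1,\ \zeta,\ w_1+z_1-1,\ \dots,\ w_m+z_m-1). \tag{7}$$

Let $B$ be the number of negative signs among the $m$ pairs. It is independent of $\sigma$. Define

$$\alpha=\sqrt{B+1},\qquad \beta=\sqrt{B+1+1/m},\qquad \Gamma(x)=\Pr(0<\sigma\le x).$$

*Case 1: $A$ has a cover.* With probability at least $1-\delta$, every column has a copy with positive sign. Set $z_j=1$ on one positive copy of each column of the cover. Set $w_j=1$ on all the other positive pairs, and set the remaining $w_j$ and $z_j$ to zero. Then $\bar Az=\mathbf 1$ and $\|u\|^2=\alpha^2+\zeta^2$.

Suppose (6) holds and $\delta<\sigma\le1/\alpha-\delta$. Then $g(u)\le1$ at $\zeta=0$, and $g(u)\to\infty$ as $\zeta\to\infty$. By continuity (7) is solvable. The normal density is below $1/2$, so solvability has probability at least $\mathbb E\,\Gamma(1/\alpha)-3\delta$.

*Case 2: $A$ has no cover.* Given a solution of the system, let $\bar z_j=1$ if $z_j>0$ and $\bar z_j=0$ otherwise. From (3),

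$$(w_j+z_j-1)^2\ge\begin{cases}(z_j-\bar z_j)^2&\text{if }s_j=1,\\ 1+(z_j-\bar z_j)^2&\text{if }s_j=-1.\end{cases}$$

Since there is no cover, $\bar A(z-\bar z)=\mathbf 1-\bar A\bar z$ is a nonzero integer vector. By Cauchy–Schwarz, $\|z-\bar z\|^2\ge1/m$. Hence $\|u\|\ge\beta$.

If (6) holds, then $g(u)=1$ forces $-\delta<\sigma\le1/\beta+\delta$. Solvability therefore has probability at most $P+2\delta$, where $P=\mathbb E\,\Gamma(1/\beta)$.

We now compare the cases. Since $1\le\alpha<\beta\le\sqrt d$,

$$\frac1\alpha-\frac1\beta=\frac1{m\alpha\beta(\alpha+\beta)}\ge\frac1{2d^{5/2}}.$$

The normal density exceeds $0.24$ on $[0,1]$, so $\Gamma(1/\alpha)-\Gamma(1/\beta)\ge12\delta$. The probability in case 1 is thus at least $P+9\delta$.

The number $P$ is a binomial average of $m+1$ Gaussian integrals. We can therefore compute in polynomial time a rational $\theta$ within $\delta$ of $P+5\delta$. Generate $k=\lceil(r+1)/\delta^2\rceil$ independent copies of the system, and combine them by lemma 2 with $h=\lceil\theta k\rceil$. By Hoeffding's inequality, the solvability of the result disagrees with the existence of a cover with probability at most $\exp(-8k\delta^2)\le2^{-r-1}$. Lemma 1, applied with $r+1$, gives the required data.

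For the last assertion take $r=8$. An algorithm as described would decide exact cover with success probability at least $0.51-2^{-8}>1/2$, and repetition would place exact cover in BPP. ∎

The matrices just constructed have zero rows and columns, so Todd's bound does not apply to them. We turn next to data to which it does apply.

## 4. The analysis for nondegenerate data

Todd's conditions on the distribution of $(q,M)$ are as follows.

(a) *Nondegeneracy.* Almost surely, (i) each square submatrix of $M$ whose row and column index sets differ in at most one element is nonsingular, and (ii) each solution of (1) with at most one nonzero product $w_jz_j$ has at least $n$ nonzero components.

(b) *Sign invariance.* The distribution is unchanged by $(q,M)\mapsto(Sq,SMS)$, for each sign matrix $S$.

Condition (a) holds if all minors of $[q,M]$ are nonzero, since any $n$ columns of $[I,-M,q]$ are then independent. Sign changes preserve this property.

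We now state our hypothesis. Let $p=p(N)\ge2$ be an efficiently computable power of two, bounded by a polynomial in $N$. Let $\eta$ be a random integer in $(-p/2,p/2]$, whose distribution may depend on $N$. Put

$$\rho=1-4\,\mathbb E|\eta|/p.$$

We require that $\rho$ be at least an inverse polynomial in $N$, and computable in polynomial time to any inverse polynomial accuracy.

A *noisy sample* for $x\in\{0,1\}^N$ is a pair $(a,b)$, where $a$ is uniform in $\{0,\dots,p-1\}^N$ and $b=a^Tx+\eta \bmod p$, with $\eta$ independent of $a$. In a *uniform sample*, $b$ is instead uniform and independent of $a$. Two sequences of distributions are *indistinguishable* if every randomized polynomial-time algorithm accepts them with probabilities differing by $N^{-\omega(1)}$.

(H) For some such $p$ and $\eta$, any polynomial number of independent noisy samples for one uniformly random secret $x$ are indistinguishable from the same number of independent uniform samples.

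For $p=2$ and a constant noise rate below $1/2$, this is the hardness of learning parity with noise [7]. For larger $p$ it is the hardness of learning with errors with a binary secret. Regev [21] and Brakerski et al. [9] relate the latter to worst-case lattice problems. Our proof uses only (H).

**Theorem 2.** Assume (H). There are distributions $D_N$ on rational data $(q,M)$, samplable in time polynomial in $N$ and satisfying (a) and (b), such that:

1. an instance from $D_N$ is solvable with probability at most $2^{-N}$;
2. $D_N$ is indistinguishable from a distribution $D'_N$ whose instances are solvable with probability at least $1-2^{1-N}$.

Consequently, no deterministic or randomized algorithm that always decides solvability correctly has polynomial expected running time on $D_N$.

We need some notation for complementary bases. If $M_{KK}$ is nonsingular, (1) has a unique solution with $w_j=0$ for $j\in K$ and $z_j=0$ for $j\notin K$. Write $v^K=w+z$ for this basic solution. It is an $S$-solution iff $Sv^K\ge0$. We call $K$ *strictly feasible for $S$* if $M_{KK}$ is nonsingular and $Sv^K>0$. When all principal minors are nonzero, every $S$-solution is basic.

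By Cramer's rule, each $v_j^K$ is a minor of $[q,M]$ divided by $\det M_{KK}$, up to a sign that depends only on $j$ and $K$. This minor uses only the column $q$ and columns indexed by $K$.

**Lemma 5.** Given a rational matrix $E$, one can compute in polynomial time a rational matrix of the same size in which every minor is nonzero, and every minor that was nonzero in $E$ keeps its sign.

**Proof.** After positive scaling we may suppose $E$ is integral, with at most $\nu$ rows and at most $\nu$ columns. Let $C_{ij}=(2\nu)!/(i+j)$. This integer matrix is a multiple of a Cauchy matrix, so all its minors are nonzero. Each minor of $E+\epsilon C$ is therefore a nonzero integer polynomial in $\epsilon$.

If $\lambda$ bounds the entries of $E$ and $C$ in absolute value, the absolute values of the coefficients sum to at most $\Lambda=\nu!(2\lambda)^\nu$. At $\epsilon=1/(2\Lambda)$, each polynomial has the sign of its lowest nonzero coefficient. ∎

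We now describe the data. For an integer $t$, let $h(t)=1$ if $t\bmod p<p/2$, and $h(t)=-1$ otherwise. Then $h(t+p/2)=-h(t)$. Given $\eta$, exactly $2|\eta|$ residues $t$ have $h(t+\eta)\ne h(t)$. So for $t$ uniform modulo $p$ and independent of $\eta$,

$$\mathbb E\,h(t)h(t+\eta)=\rho. \tag{8}$$

Put $R=pN$ and $\kappa=1/(8R)$. Choose a rational $\hat\rho$ with $|\rho/\hat\rho-1|\le\kappa/2$, and set

$$H=16(R+1)^2/\hat\rho,\qquad m=\lceil32NH^2/\kappa^2\rceil.$$

For $1\le j\le2N$, let $L_j$ consist of the indices $k=(j,i,\theta,\mu)$ with

$$i\in\{0,\dots,R\},\qquad\theta\in\{\pm\tfrac14,\pm\tfrac12\},\qquad\mu\in\{1,\dots,m\}.$$

For such an index put $\tau_k=i+\theta$. Put $\gamma_k=2h(i)$ if $|\theta|=\frac12$, and $\gamma_k=-2h(i)$ if $|\theta|=\frac14$.

The indices of our problem are those in $L=\bigcup_jL_j$, together with $N$ further indices $J=\{N+1,\dots,2N\}$. Given vectors $a_k\in\{0,\dots,p-1\}^N$ for $k\in L$, define

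$$Y_j(z)=\frac2{\hat\rho m}\sum_{k\in L_j}\gamma_kz_k\quad(j\le2N),\qquad X_j(z)=\frac{1-Y_j(z)}2\quad(j\le N).$$

Take (1) to be

$$w_k=z_k+a_k^TX(z)-\tau_k\quad(k\in L),\qquad w_j=-z_j+Y_j(z)\quad(j\in J). \tag{9}$$

Apply lemma 5 first to the submatrix of $[q,M]$ formed by $q$ and the columns in $L$, and then to the whole resulting matrix. Call the outcome the *final data*. They depend only on the vectors $a_k$, can be computed in polynomial time, and have all minors nonzero.

**Lemma 6.** For every choice of the $a_k$, the final data satisfy $\pi(q,M)\le2^{-N}$. Moreover, if $K\subseteq L$ is strictly feasible for $S$ in (9), then it is strictly feasible for $S$ in the final data.

**Proof.** The second assertion follows from lemma 5 and Cramer's rule.

For the first, consider the data after the first perturbation. Each column $j\in J$ of $M$ is still $-e_j$. Thus $\det M_{KK}=\pm\det M_{K\cap L,K\cap L}\ne0$ for every $K$. Adding an index $j\in J$ to $K$ merely exchanges the values of $w_j$ and $z_j$, so $v^K=v^{K\cap L}$. This vector has no zero component, by Cramer's rule.

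The vectors $v^K$ therefore show at most $2^{|L|}$ sign patterns, and the second perturbation changes none of these patterns. There are $2^{|L|+N}$ sign matrices in all. ∎

**Lemma 7.** Fix a nonzero $x\in\{0,1\}^N$ and signs $s_j$ for $j\in J$. Put $\xi_j=(-1)^{x_j}$ for $j\le N$, and $\xi_j=s_j$ for $j\in J$. Choose the $a_k$ uniformly, and choose copies $\eta_k$ of $\eta$, all independently. Set

$$s_k=\xi_j\,h(a_k^Tx+\eta_k)\qquad(k\in L_j). \tag{10}$$

With probability at least $1-2^{-N}$, some $K\subseteq L$ is strictly feasible for $S$ in (9).

**Proof.** For $y\in\mathbb R^N$ and $k\in L$, let $\ell_k(y)=a_k^Ty-\tau_k$ and

$$w_k(y)=\tfrac12\big(s_k|\ell_k(y)|+\ell_k(y)\big),\qquad z_k(y)=\tfrac12\big(s_k|\ell_k(y)|-\ell_k(y)\big).$$

These pairs satisfy (4). They satisfy the first group of equations in (9) whenever $y$ is a fixed point of $\Psi(y)=X(z(y))$. We look for one in the cube

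$$Q=\{y:\|y-x\|_\infty\le\kappa\}.$$

On $Q$, the number $a_k^Ty$ is within $1/8$ of the integer $a_k^Tx\in[0,R]$. Hence $1/8\le|\ell_k(y)|\le R+1$. In particular no $\ell_k$ changes sign on $Q$, so

$$G_j(y):=Y_j(z(y))=\frac1{\hat\rho m}\sum_{k\in L_j}\gamma_k\big(s_k|\ell_k(y)|-\ell_k(y)\big)$$

is affine there.

We compute its expectation for $y\in Q$. By linearity, all the $(a_k,\eta_k)$ may be replaced by a common $(a,\eta)$. The terms $\gamma_k\ell_k(y)$ then cancel when summed over $\theta$. For the other terms, note that

$$W(t)=2\big(|t+\tfrac12|-|t+\tfrac14|-|t-\tfrac14|+|t-\tfrac12|\big)$$

equals 1 for $|t|\le\frac14$ and 0 for $|t|\ge\frac12$. Therefore

$$\mathbb E\,G_j(y)=\frac{\xi_j}{\hat\rho}\,\mathbb E\Big[h(a^Tx+\eta)\sum_{i=0}^Rh(i)W(a^Ty-i)\Big]
=\frac{\xi_j}{\hat\rho}\,\mathbb E\big[h(a^Tx+\eta)h(a^Tx)\big]=\xi_j\frac\rho{\hat\rho}.$$

The last step uses (8), since $a^Tx$ is uniform modulo $p$ when $x\ne0$.

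Grouping terms by $\mu$ writes $G_j(y)$ as the average of $m$ independent variables of absolute value at most $H$. Apply Hoeffding's inequality, with deviation $\kappa/2$, for every $j$ and every vertex of $Q$. The total failure probability is at most

$$4N\,2^N\exp\big(-m\kappa^2/(8H^2)\big)\le4N\,2^N\exp(-4N)\le2^{-N}.$$

Outside this event, since each $G_j$ is affine on $Q$,

$$|G_j(y)-\xi_j|\le\kappa\qquad(y\in Q,\ 1\le j\le2N). \tag{11}$$

Assume (11). Since $(1-\xi_j)/2=x_j$ for $j\le N$, the map $\Psi$ sends $Q$ affinely into the concentric cube of radius $\kappa/2$. Its linear part $P$ therefore has $\|P\|_\infty\le1/2$, and it has a fixed point $y^*\in Q$.

Use the pairs $(w_k(y^*),z_k(y^*))$ for $k\in L$, and put $w_j=G_j(y^*)$ and $z_j=0$ for $j\in J$. This solves (9). Moreover $s_k(w_k+z_k)\ge1/8$ for $k\in L$, and $s_jw_j\ge1-\kappa$ for $j\in J$.

It remains to check that $M_{KK}$ is nonsingular for $K=\{k\in L:z_k(y^*)\ne0\}$. Throughout $Q$ we have $z_k(y)=-\ell_k(y)$ for $k\in K$, and $z_k(y)=0$ for the other $k$. Let $A$ have rows $a_k^T$ for $k\in K$, and let $U$ consist of the columns indexed by $K$ in the linear part of $X$. Then $P=-UA$ and $M_{KK}=I+AU$. Hence $\det M_{KK}=\det(I-P)\ne0$. ∎

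**Proof of Theorem 2.** Define $D_N$ by choosing the $a_k$ independently and uniformly, forming the final data, and applying an independent uniform sign matrix. Conditions (a) and (b) hold, and lemma 6 gives assertion 1.

Now suppose we are given one sample $(a,b)$ for each $k\in L$. Choose fair signs $s_j$ for $j\in J$. For $k\in L_j$, set

$$(a_k,s_k)=\begin{cases}\big(a+\tfrac p2e_j \bmod p,\ \ h(b)\big)&\text{if }j\le N,\\[2pt] \big(a,\ \ s_jh(b)\big)&\text{if }j\in J.\end{cases}$$

The shift in the first line is the standard way to encrypt a coordinate of the secret without knowing it [4]. Form the final data and output $(Sq,SMS)$.

If the samples are uniform, all the $a_k$ and all the signs are independent and uniform, so the output has distribution $D_N$. Let $D'_N$ be the output distribution for noisy samples with a uniform secret $x$. By (H), it is indistinguishable from $D_N$.

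For noisy samples the $a_k$ are still uniform and independent of the noise, and $h(t+p/2)=-h(t)$ gives (10). The secret is zero with probability $2^{-N}$. Lemmas 6 and 7 now give assertion 2.

Finally, suppose an always-correct algorithm has expected running time at most a polynomial $t(N)$ on $D_N$. Run it for $2t(N)$ steps, and accept if it reports that there is no solution. By Markov's inequality we accept with probability at least $1/2-2^{-N}$ on $D_N$. On $D'_N$ we accept with probability at most $2^{1-N}$. This contradicts indistinguishability. ∎

Theorem 2 concerns algorithms that must be correct, since simply guessing "no solution" is almost always right on $D_N$. By assertion 2, any polynomial-time procedure that never declares a solvable instance unsolvable can declare only a negligible fraction of $D_N$ unsolvable. In particular, under (H), the secondary rays that Lemke's algorithm finds on $D_N$ cannot be efficiently converted into polynomial-time checkable proofs of unsolvability, except with negligible probability.

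## 5. Limits on extending the reduction

One might hope to prove theorem 1 for nondegenerate data and so dispense with (H). The following result is an obstacle. Here AM is the class of languages with Arthur–Merlin proofs.

**Theorem 3.** Suppose a randomized polynomial-time reduction has the property in theorem 1, with $1/3$ in place of $2^{-r}$, and always produces a matrix whose principal minors are nonzero. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and hence, by [8], the polynomial hierarchy collapses to its second level.

The proof combines the counting of bases used in [19, 22, 23] with the idea of certifying preimage sizes, as in [3].

**Proof.** For data with nonzero principal minors, define a sign matrix $F(K)$ for each index set $K$. Its $j$th sign is that of $v^K_j$ if $v_j^K\ne0$. If $v_j^K=0$, its $j$th sign is $+1$ for $j\in K$ and $-1$ otherwise. This map is computable in polynomial time.

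The basic solution for $K$ is an $F(K)$-solution. Conversely, an $S$-solution is the basic solution for every $K$ with

$$\{j:z_j\ne0\}\subseteq K\subseteq\{j:w_j=0\},$$

and exactly one of these sets has $F(K)=S$. Thus the solvable sign matrices form the image of $F$. Writing $\nu(K)=|F^{-1}(F(K))|$, we obtain, for uniformly random $K$,

$$\pi(q,M)=\mathbb E\,[1/\nu(K)].$$

We use this to give a protocol for the absence of a cover. Arthur runs the reduction 100 times independently, and picks a uniform set $K_i$ for the $i$th output. For each $i$, Merlin lists $m_i$ distinct sets with the same image as $K_i$, where $1\le m_i\le20$. Arthur checks the lists and accepts if the average of the numbers $1/m_i$ is at most $1/2$.

If there is no cover, Merlin can take $m_i=\min\{\nu(K_i),20\}$, and then $\mathbb E[1/m_i]\le1/3+1/20$. If there is a cover, every valid reply has $1/m_i\ge1/\nu(K_i)$. The latter variables are independent, with mean at least $2/3$. In both cases Hoeffding's inequality bounds the error probability by $1/3$. So the complement of exact cover lies in AM. ∎

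Two questions remain open. Our constructions use the fact that $w_j$ and $z_j$ change sign together, so they do not cover the stronger invariance $(q,M)\mapsto(Sq,SMS')$, with independent $S$ and $S'$, considered in [22, 23]. We also do not know whether, under (a) and (b), solutions can exist with constant probability and still be hard to find for algorithms that are allowed to fail occasionally.
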